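\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1.2in]{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Def}[Lem]{Definition}
\newtheorem{Ex}[Lem]{Example}
\newtheorem{Not}[Lem]{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\Id}{\operatorname{I}}
\newcommand{\Van}{\operatorname{V}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}

\title{Noise Consistent Learning of Exact Ideals\\ Can Require Doubly Exponential Eigenproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how large the eigenproblems in an exact, noise consistent estimator of vanishing ideals have to be. Király, Kreuzer and Theran ask that the estimated ideal converge in every degree as the noise tends to zero, and state that one singular value decomposition (SVD) of a kernel matrix achieves this. We consider exact algorithms which are built from rational constants, arithmetic, comparisons and SVDs, and which return the quadrics of their estimate. We construct graphs of quadratic maps in $\R^n$ on which every such algorithm fails almost surely, for every sample size and all noise with a density, unless it decomposes a matrix of size $2^{2^{\Omega(n)}}$. Conversely, given a bound on the noise, size $2^{2^{O(n)}}$ suffices for all nonsingular algebraic sets whose ideal is generated in a fixed degree, where finding the roots of a polynomial counts as an eigenproblem. The bounds concern exact ideals, not approximately vanishing features.
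\end{abstract}

\section{Introduction}
In this paper, we measure the cost of {\bf passing from approximately vanishing polynomials to an ideal}. Király, Kreuzer and Theran~\cite{KKT} proposed to learn the vanishing ideal of a data manifold from a cross-kernel matrix. Their aim is to keep the explicit output of symbolic methods while working only with matrices of about the size of the data. Their guarantee is {\bf noise consistency}: as the noise disappears, the estimated ideal converges to the true one in every degree. Theorem~4 of~\cite{KKT} asserts this for the IPCA algorithm, which performs a single SVD. We show that the assertion is false, and that \emph{no exact algorithm using matrices of polynomial, or even exponential, size can restore it}. Call the \emph{width} of an exact algorithm with rational constants the largest degree of a polynomial whose roots it extracts; an SVD of an $(M\times M)$-matrix has width $M$. Our {\bf main result}, Theorem~\ref{Thm:main}, gives a manifold in $\R^n$ on which a noise consistent algorithm that returns the quadrics of its estimate needs width $2^{2^{\Omega(n)}}$, however many samples and steps it uses. The manifold is the graph of a quadratic map, so the task is quadratic regression, and a kernel matrix of size $O(n^2)$ already approximates all generators. The difficulty is that every ideal near the true one has a number of doubly exponential degree encoded in its quadrics. High degrees are not the only cause: by Theorem~\ref{Thm:proper}, {\bf exponential width} is still needed to return equations of a nearby irreducible variety of the right dimension, if only its quadrics have to converge. Finally, Theorem~\ref{Thm:upper} gives a {\bf matching upper bound}. For nonsingular algebraic sets with ideal generated in a fixed degree, and given a bound on the noise, width $2^{2^{O(n)}}$ suffices for noise consistency.

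\section{Ideals under Noise}

\subsection{Noise Consistency}
We begin with the notion of convergence used in~\cite[Definition~3.5]{KKT}.

\begin{Not}
We write $R=\R[X_1,\dots,X_n]$, and $J_{\le d}$ for the elements of degree at most $d$ of an ideal $J\subseteq R$. The real and complex zero sets of $J$ are $\Van(J)$ and $\Van_\C(J)$, and $\Id(\calS)$ is the vanishing ideal of $\calS\subseteq\R^n$. Angle brackets denote linear span. The distance $\dist$ of two subspaces is the operator norm of the difference of their orthogonal projectors, so subspaces at distance less than $1$ have equal dimension. A \emph{manifold} is a nonsingular real algebraic set $\calS$: for each $s\in\calS$ there are $f_1,\dots,f_r\in\Id(\calS)$ with independent differentials at $s$, and $u\in R$ with $u(s)\ne0$ and $u\cdot\Id(\calS)\subseteq(f_1,\dots,f_r)$.
\end{Not}

\begin{Def}
Ideals $J_j$ \emph{converge} to $\calI$ if $J_{j,\le d}\to\calI_{\le d}$ for every $d$. Given samples $s_i+\varepsilon_i$ with $s_i\in\calS$, an estimate $\widehat\calI$ is \emph{noise consistent} if $\widehat\calI\to\Id(\calS)$ as the $\varepsilon_i$ tend to zero.
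\end{Def}

In~\cite{KKT}, the estimate is the vanishing ideal of a set; our lower bounds allow any ideal. The proof of Theorem~4 there infers the convergence of an ideal from the convergence of its generators. This step fails already in three variables.

\begin{Ex}[The twisted cubic]
The curve $\{(t,t^2,t^3)\}$ has $\dim\calI_{\le2}=3$, and $\calI_{\le 2}$ generates its ideal. The quadrics through seven noisy generic samples converge to $\calI_{\le2}$. But the quadrics through seven generic points of $\R^3$ have finitely many common zeros. Indeed, for the vertices of the unit cube other than $(1,1,1)$ they are spanned by the three $X_i^2-X_i$, which have eight common projective zeros, and finiteness is an open condition.
\end{Ex}

\subsection{The Width of an Algorithm}
To ask whether the failure can be repaired, we fix a model of computation in the style of~\cite{NHS,BDEG}.

\begin{Def}
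Let $M\ge2$. An algorithm has \emph{width} $M$ if it computes with real numbers by means of rational constants, arithmetic, comparisons, random numbers drawn from densities, and extraction of the complex roots of polynomials of degree at most $M$. Its running time is finite but unrestricted. A field $L\subseteq\C$ is \emph{$M$-narrow} if there is a chain $L_0\subseteq\dots\subseteq L_t=L$ with $L_0$ purely transcendental over $\Q$ (possibly equal to $\Q$) and $[L_{i+1}:L_i]\le M$.
\end{Def}

An SVD of a matrix with at most $M$ rows, or at most $M$ columns, can be computed with width $M$. If the noise has a density and is independent of the $s_i$, then the input coordinates and the random numbers are almost surely algebraically independent. In that case, and also for rational input, all numbers computed with width $M$ lie in an $M$-narrow field.

\begin{Lem}\label{Lem:galois}
Let $E\ge5$, and let $\omega>1$ be the positive root of $t^E-t-1$. If $K$ is contained in an $M$-narrow field with $M<E$, then $[K(\omega):K]=E$.
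\end{Lem}
\begin{proof}
The Galois group of $t^E-t-1$ over $\Q$, and hence over $L_0$, is the full symmetric group~\cite{Selmer,Osada}. Each step of the chain passes to a subgroup of index at most $M$. The alternating group has no proper subgroup of index less than $E$, so it survives every step. Thus the polynomial is irreducible over $L$, and therefore over $K$.
\end{proof}

\subsection{From Manifolds to Quadrics}
The next lemma, a form of Nakayama's lemma, says that local equations stay local equations along a convergent sequence of ideals.

\begin{Lem}\label{Lem:sheet}
Let $J_j\to\calI$, let $f_1,\dots,f_r\in\calI$, and let $u\in R$ satisfy $u\cdot\calI\subseteq(f_1,\dots,f_r)$. Let $f_{j,i}\in J_j$ have bounded degree and converge to $f_i$. Let $\Omega\subseteq\C^n$ be a compact set on which $u$ has no zero. Then, for each $d$ and all large $j$, the space $J_{j,\le d}$ vanishes at all common zeros of $f_{j,1},\dots,f_{j,r}$ in $\Omega$.
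\end{Lem}
\begin{proof}
Enlarge $d$ until $\calI_{\le d}$ contains a Gröbner basis for a degree compatible order. Then $\calI_{\le e}=R_{\le e-d}\cdot\calI_{\le d}$ for all $e\ge d$. Choose bases $(h_{j,l})_l$ of $J_{j,\le d}$ which converge to a basis $(h_l)_l$ of $\calI_{\le d}$, and write $uh_l=\sum_ic_{li}f_i$. The polynomials $uh_{j,l}-\sum_ic_{li}f_{j,i}$ tend to zero, and they lie in $J_{j,\le e}$ for a fixed $e\ge d$.

The maps $(b_l)_l\mapsto\sum_lb_lh_{j,l}$, with $b_l\in R_{\le e-d}$, take values in $J_{j,\le e}$ and converge to a surjection onto $\calI_{\le e}$. These spaces eventually have equal dimension, so the maps are eventually surjective, with bounded right inverses. Hence
\[
uh_{j,l}-\sum_ic_{li}f_{j,i}=\sum_{l'}b_{j,l,l'}h_{j,l'}\qquad\text{with }b_{j,l,l'}\to0 .
\]
At a common zero in $\Omega$, the vector $(h_{j,l})_l$ is therefore annihilated by the matrix $u\cdot\mathrm{Id}-b_j$. For large $j$, this matrix is invertible throughout $\Omega$.
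\end{proof}

\begin{Not}
Let $P=\R[x_1,\dots,x_m]$, with homogeneous parts $P_d$. For a subspace $Q\subseteq P_2$ with basis $q_1,\dots,q_r$, we write $(Q)$ for the ideal it generates in $P$, and put
\[
\calS_Q=\{(x,q_1(x),\dots,q_r(x)):x\in\R^m\}\subseteq\R^n,\qquad n=m+r .
\]
This is a manifold, and its ideal $\calI$ is generated by the quadrics $f_i=y_i-q_i(x)$.
\end{Not}

Let $J_j$ be ideals with $J_{j,\le2}\to\calI_{\le2}$, and let $J_{j,\le2}$ have a basis over a finitely generated field $K_j\subseteq\R$. We attach to them spaces $Q_j\subseteq P_2$. Choose $f_{j,i}\in J_{j,\le 2}$ with coefficients in $K_j$ and $f_{j,i}\to f_i$. By the implicit function theorem, for large $j$ their zero set in a fixed complex polydisc around $0$ is a graph $\Gamma_j=\{y=\varphi_j(x)\}$. Here $\varphi_j$ is holomorphic, is real at real points, and converges uniformly to $q=(q_1,\dots,q_r)$. Choose real points $\xi_j\to0$ whose coordinates are algebraically independent over $K_j$, and put $\zeta_j=(\xi_j,\varphi_j(\xi_j))$. Let $q_{j,1},\dots,q_{j,r}$ be the quadratic Taylor terms of $\varphi_j$ at $\xi_j$, and let $Q_j$ be their span. In other words, $Q_j$ is the second fundamental form of $\Gamma_j$ at $\zeta_j$.

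\begin{Lem}\label{Lem:transfer}
The following claims hold.
\begin{description}
\item[(i)] We have $Q_j\to Q$, the space $Q_j$ has a basis over $K_j(\zeta_j)$, and $[K_j(\zeta_j):K_j(\xi_j)]\le2^r$.
\item[(ii)] Let $d\ge2$. If $J_{j,\le d}\to\calI_{\le d}$, and $J_{j,\le d}$ vanishes on $\Gamma_j$ for large $j$, then $(Q_j)_{d+1}\to(Q)_{d+1}$.
\end{description}
\end{Lem}
\begin{proof}
Claim (i): Cauchy's estimates give $q_{j,i}\to q_i$, and implicit differentiation gives their field of definition. The point $\varphi_j(\xi_j)$ is a nondegenerate solution of $r$ equations of degree at most two over $K_j(\xi_j)$. By Bézout's theorem, it has at most $2^r$ conjugates.

Claim (ii): Let $G_e\subseteq P_e$ be spanned by the products of at most $d$ factors from $x_1,\dots,x_m,q_1,\dots,q_r$ which have degree $e$. Define $G_{j,e}$ in the same way from the $q_{j,i}$. Restricting polynomials to $\calS_Q$ gives $\sum_e\dim G_e=\dim R_{\le d}/\calI_{\le d}$.

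Now center the coordinates $x$ at $\xi_j$. The affine functions on $\Gamma_j$ are spanned by $1$, the $x_a$, and functions $q_{j,i}+O(\|x\|^3)$. So each nonzero element of $G_{j,e}$ is the lowest Taylor term of an element of $R_{\le d}|_{\Gamma_j}$. For large $j$, this yields
\[
\sum_e\dim G_{j,e}\le\dim R_{\le d}|_{\Gamma_j}\le\dim R_{\le d}/J_{j,\le d}=\sum_e\dim G_e .
\]
Semicontinuity of rank gives $\dim G_{j,e}\ge\dim G_e$ for each $e$. Hence equality holds, and $G_{j,e}\to G_e$. Finally, $G_{d+1}=P_{d-1}Q$ and $G_{j,d+1}=P_{d-1}Q_j$.
\end{proof}

Thus, to approximate the ideal of the smooth manifold $\calS_Q$, one has to approximate the ideal $(Q)$, which can be any ideal generated by quadratic forms.

\section{Rigid Spaces of Quadrics}\label{Sec:rigid}

\subsection{Switches}
We now build spaces $Q$ whose approximations can be described completely.

\begin{Def}
A \emph{design} consists of a set of \emph{core variables}, a finite set of \emph{marked} subspaces of dimension one or two in their span, and some pairwise disjoint \emph{quadruples} $(a_1,a_2,a_3,a_4)$ of core variables. Each marked subspace $A$ receives two \emph{switches}. A switch $\sigma$ of $A$ has three new variables $z_\sigma,v_\sigma,w_\sigma$, and we put $B_\sigma=A\oplus\spn{v_\sigma,w_\sigma}$. The space of the design is
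\[
Q=\spn{\,a_1a_2-a_3a_4:\ (a_1,a_2,a_3,a_4)\text{ a quadruple}\,}\ \oplus\ \bigoplus_\sigma z_\sigma B_\sigma .
\]
The ring $P$ may also contain \emph{idle} variables, which do not occur in $Q$.
\end{Def}

The ideal $(Q)$ is homogeneous in each $z_\sigma$. If $f$ is free of the $z$-variables, then $z^\alpha f\in(Q)$ exactly if $f$ lies in the ideal generated by the binomials and the $B_\sigma$ with $\alpha_\sigma>0$. For a set $T$ of switches and $z_T=\prod_{\sigma\in T}z_\sigma$, this gives
\begin{equation}\label{Eq:colon}
(Q):z_T=(Q)+(B_\sigma:\sigma\in T).
\end{equation}

Throughout this section, $Q'$ runs through a sequence of subspaces of $P_2$ with
\begin{equation}\label{Eq:hyp}
Q'\to Q\qquad\text{and}\qquad(Q')_3\to(Q)_3 .
\end{equation}
Primed objects depend on the term of the sequence, and statements about them hold for all late terms. We often use the following \emph{limit principle}. Let $H'\subseteq P_e$ be subspaces, and let $u_i'\to u_i$ be forms of degree $3-e$ with $u_i'H'\subseteq(Q')$. Then
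\[
\dim H'\le\dim\{f\in P_e:\ u_if\in(Q)\text{ for all }i\}.
\]
Indeed, by~\eqref{Eq:hyp} the space on the right contains the limit of every convergent subsequence of the $H'$.

\begin{Lem}\label{Lem:switch}
There are linear forms $z_\sigma'\to z_\sigma$, $v'_\sigma\to v_\sigma$, $w'_\sigma\to w_\sigma$, and for each marked $A$ there are subspaces $A'\to A$ of $P_1$, such that:
\begin{description}
\item[(i)] $z'_\sigma\cdot(A'+\spn{v'_\sigma,w'_\sigma})\subseteq Q'$ for both switches $\sigma$ of $A$.
\item[(ii)] If $A\subseteq\tilde A$ are marked, then $A'\subseteq\tilde A'$.
\end{description}
\end{Lem}
\begin{proof}
Fix a switch and omit its index. Modulo $z$, no generator of $Q$ involves $v$ or $w$. So $P/(Q,z)$ is a polynomial ring in $v,w$ over some ring. For $f,f_1,f_2\in P_2$, it follows that
\begin{align}
vf\in(Q)&\ \Longrightarrow\ f\in Q+zP_1,\label{Eq:ann}\\
wf_1-vf_2\in(Q)&\ \Longrightarrow\ (f_1,f_2)\equiv(uv+z\ell_1,\ uw+z\ell_2)\bmod Q\label{Eq:koszul}
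\end{align}
for suitable $u,\ell_1,\ell_2\in P_1$.

\emph{The products $zv$ and $zw$ persist.} Fix a complement of $Q$ in $P_2$, and let $\pi,\pi'$ be the projections onto it along $Q,Q'$. On $P_1^3$, define $\Phi(\tilde z,\tilde v,\tilde w)=(\pi(\tilde z\tilde v),\pi(\tilde z\tilde w))$, and define $\Phi'$ in the same way from $\pi'$. Let $\varrho$ be a projection onto the image of the derivative of $\Phi$ at $(z,v,w)$. Then $\varrho\Phi$ vanishes at this point and is a submersion there. Hence $\varrho\Phi'$ has zeros $(z',v',w')\to(z,v,w)$.

Put $(f_1',f_2')=\Phi'(z',v',w')\in\ker\varrho$. As this pair is congruent to $(z'v',z'w')$ modulo $Q'$, we have $w'f'_1-v'f'_2\in(Q')$. Suppose the pair is nonzero infinitely often. Normalizing it and passing to a limit gives a nonzero $(f_1,f_2)\in\ker\varrho$ with $wf_1-vf_2\in(Q)$. By~\eqref{Eq:koszul}, it also lies in the image of $\varrho$, which is impossible. So $z'v',z'w'\in Q'$.

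\emph{The space $B$ persists.} Multiplication by $z'$ and then by $v'$ gives a complex $P_1\to P_2/Q'\to P_3/(Q')_3$. Its limit is exact in the middle, by~\eqref{Eq:ann}. The two ranks are at least those of the limit maps, and their sum is at most $\dim P_2/Q$. So both equal the ranks of the limit maps. By~\eqref{Eq:colon}, the kernel $B'=\{\ell\in P_1:z'\ell\in Q'\}$ therefore converges to $B$.

\emph{Marked subspaces persist.} Call the switches of $A$ by the names $1$ and $2$. We have $z_1'z_2'(B_1'+B_2')\subseteq(Q')$. The limit principle and~\eqref{Eq:colon} give $\dim(B_1'+B_2')\le\dim(B_1+B_2)$. Hence $A':=B_1'\cap B_2'$ converges to $B_1\cap B_2=A$, and (i) holds.

For (ii), let $A\subsetneq\tilde A$, and let $\sigma$ be a switch of $\tilde A$. Both $z'_\sigma z'_1$ and $z'_\sigma z_2'$ multiply $B'_\sigma+A'$ into $(Q')$. So the dimension of $B'_\sigma+A'$ is at most that of $(B_\sigma+B_1)\cap(B_\sigma+B_2)=B_\sigma$. Thus $A'\subseteq B'_\sigma$ for both switches of $\tilde A$.
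\end{proof}

\subsection{Arithmetic with Slopes}
Lemma~\ref{Lem:switch} allows us to use von Staudt's classical encoding of arithmetic by incidences. To \emph{mark a triple} of linearly dependent, pairwise independent linear forms means to mark their three spans and their common plane. The three primed lines are then still coplanar.

\begin{Def}
Fix three core variables $p_1,p_2,p_3$ outside the quadruples. For distinct core variables $x,y$ and a real \emph{slope} $\tau>1$, consider the following operations.
\begin{description}
\item[Linking $x$ and $y$.] Mark the triple $(x,y,x-y)$. If $p_1\notin\{x,y\}$, also mark the triple $(x-p_1,y-p_1,x-y)$.
\item[Installing $x-\tau y$.] Move the ordered pair $(x,y)$ to $(p_1,p_2)$ in at most three steps, each replacing one entry by some $p_i$ not in the pair. For each pair $(\bar x,\bar y)$ visited, mark $(\bar x,\bar y,\bar x-\tau\bar y)$. In each step, link the two exchanged variables, and mark the triple which consists of their difference, the old form $\bar x-\tau\bar y$ and the new one.
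\item[Squaring $\tau$.] Install $p_1-\tau p_2$, $p_2-\tau p_3$ and $p_1-\tau^2p_3$, and mark them as a triple.
\item[Incrementing $\tau$.] Install $p_1-\tau p_2$ and $p_1-(\tau+1)p_2$, and link $p_2$ and $p_3$. With $\ell=p_1-\tau p_2-p_3$, mark the triples $(p_1-\tau p_2,p_3,\ell)$, $(p_1-p_3,p_2,\ell)$ and $(\ell,\,p_2-p_3,\,p_1-(\tau+1)p_2)$.
\end{description}
A design is \emph{admissible} if its marks arise as follows. Every core variable other than $p_1$ is linked to $p_1$. In every quadruple, $a_1$ is linked to $a_3$, $a_2$ is linked to $a_4$, and the five \emph{covers}
\[
\spn{a_1,a_3},\quad\spn{a_2,a_4},\quad\spn{a_1,a_4},\quad\spn{a_2,a_3},\quad\spn{a_1-a_3,\,a_2-a_4}
\]
are marked. Beyond this, variables in quadruples may be linked to variables outside the quadruples, and any of the four operations may be applied outside the quadruples.
\end{Def}

Each operation adds a bounded number of marks.

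\begin{Lem}\label{Lem:slopes}
For an admissible design, there are linear changes of variables $\gamma\to\mathrm{id}$, and numbers $\tau'\to\tau$ for the installed slopes, such that:
\begin{description}
\item[(i)] $\gamma$ sends $z_\sigma,v_\sigma,w_\sigma$ to $z'_\sigma,v'_\sigma,w'_\sigma$. We have $\spn{x}'=\gamma\spn{x}$ for core variables, $\spn{x-y}'=\gamma\spn{x-y}$ for links, and $\spn{x-\tau y}'=\gamma\spn{x-\tau'y}$ for installed forms.
\item[(ii)] $(\tau^2)'=(\tau')^2$ if $\tau$ was squared, and $(\tau+1)'=\tau'+1$ if $\tau$ was incremented.
\item[(iii)] $\gamma(a_1a_2-a_3a_4)\in Q'$ for every quadruple.
\item[(iv)] If $\tau'=\tau$ for all installed slopes, then $Q'=\gamma Q$.
\end{description}
\end{Lem}
\begin{proof}
Claim (i): Choose generators $x'\to x$ of the lines $\spn x'$. Since $\spn{x-p_1}'\subseteq\spn{x',p_1'}$, we can rescale $x'$ so that this line is $\spn{x'-p_1'}$. Let $\gamma$ send each variable to its primed version and fix the idle ones. For a link not involving $p_1$, the line $\spn{x-y}'$ lies in $\spn{x',y'}$ and in $\spn{x'-p_1',y'-p_1'}$, so it is $\spn{x'-y'}$. For each pair visited during an installation, $\spn{\bar x-\tau\bar y}'=\spn{\bar x'-\lambda\bar y'}$ with $\lambda\to\tau$. The triple marked in a step forces the two values of $\lambda$ to agree. We let $\tau'$ be the value at $(p_1,p_2)$.

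Claim (ii): The forms $p_1'-\tau'p_2'$, $p_2'-\tau'p_3'$ and $p_1'-(\tau^2)'p_3'$ are dependent, which gives the first identity. In an incrementation, the first two triples force $\spn\ell'=\spn{p_1'-\tau'p_2'-p_3'}$. The third then gives the second identity.

Claim (iii): Let $g=a_1a_2-a_3a_4$ and $W=\spn{a_1,\dots,a_4}$. Let $A_1,\dots,A_5$ be the covers, and choose a switch $\sigma_i$ of each. We have $g\in P_1A_i$ and $A_i'=\gamma A_i$. So each $z'_{\sigma_i}$ multiplies $Q'+\spn{\gamma g}$ into $(Q')$. By the limit principle and~\eqref{Eq:colon}, it suffices to show that
\[
\bigcap_{i=1}^5\,(Q+P_1B_{\sigma_i})=Q .
\]
The left side is homogeneous in each $z$-variable and has no terms quadratic in them. So we need only consider two kinds of elements $f$ in it.

First let $f=z_\sigma\ell$, so that $\ell\in B_\sigma+B_{\sigma_i}$ for all $i$. We must show $\ell\in B_\sigma$, and may assume that $\sigma$ is none of the $\sigma_i$. By admissibility, $B_\sigma\cap W$ is zero, some $\spn{a_l}$, $\spn{a_1-a_3}$, $\spn{a_2-a_4}$, or a cover. In each case it lies in a cover $A_i$. There is a cover $A_{i'}$ with $A_i\cap A_{i'}=0$. As the variables $v,w$ of distinct switches are distinct, $\ell$ is congruent modulo $B_\sigma$ to some $\ell_1\in A_i$ and to some $\ell_2\in A_{i'}$. Then $\ell_1-\ell_2\in B_\sigma\cap W\subseteq A_i$. Hence $\ell_2=0$ and $\ell\in B_\sigma$.

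Now let $f$ be free of $z$-variables, and split it as $f_0+f_1+f_2$ by degree in $a_1,\dots,a_4$. A monomial of $f_0$ containing some variable $v$ or $w$ would have to contain one from each of the five pairs $v_{\sigma_i},w_{\sigma_i}$. So there is no such monomial, and $f_0$ is a combination of the other binomials. In $f_1$, the coefficient of each variable outside $W$ lies in at least four covers, so it is zero. Finally, $f_2$ lies in the ideals of all covers. The first four force $f_2\in\spn{a_1a_2,a_3a_4}$, and the fifth forces $f_2\in\spn g$.

Claim (iv): In this case $A'=\gamma A$ for all marked lines. Every marked plane is spanned by marked lines, so the same holds for planes. Claim (iii) and Lemma~\ref{Lem:switch}(i) give $\gamma Q\subseteq Q'$, and the dimensions agree.
\end{proof}

\subsection{Recovering a Slope}
The map $\gamma$ need not be defined over the same field as $Q'$. We therefore recover slopes in a way which does not depend on coordinates.

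\begin{Lem}\label{Lem:cross}
Let $p_1-\omega p_2$ be installed in an admissible design, with $\omega$ algebraic. Let $\gamma$ be an invertible linear change of variables. If $\gamma Q$ has a basis over a field $F\subseteq\R$, then $[F(\omega):F]\le n^8$.
\end{Lem}
\begin{proof}
We work over $\C$. Let $\Sigma(Q)$ be the set of lines $\spn\ell\subseteq P_1$ for which $N(\ell)=\{\tilde\ell\in P_1:\ell\tilde\ell\in Q\}$ has dimension at least three. A nonzero combination of the binomials has rank at least four. Setting the $z$-variables to zero thus shows that a nonzero product $\ell\tilde\ell\in Q$ lies in $\bigoplus z_\sigma B_\sigma$. One factor is then a combination of $z$-variables, and the other is free of them.

If $\ell=\sum\alpha_\sigma z_\sigma$, then $N(\ell)=\bigcap_{\alpha_\sigma\ne0}B_\sigma$. This has dimension at least three only if a single $\alpha_\sigma$ is nonzero. If $\ell$ is free of $z$-variables, then $N(\ell)=\spn{z_\sigma:\ell\in B_\sigma}$. This has dimension at least three exactly if $\spn\ell$ is the intersection of two distinct marked subspaces. There are at most $n/6$ marked subspaces, so $\Sigma(Q)$ has at most $n^2$ elements. It contains the spans of $p_1$, $p_2$, $p_1-p_2$ and $p_1-\omega p_2$, whose cross-ratio in a suitable order is $\omega$.

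Automorphisms of $\C$ over $F$ permute $\Sigma(\gamma Q)=\gamma\Sigma(Q)$. Hence every conjugate of $\omega$ over $F$ is the cross-ratio of four elements of this set.
\end{proof}

\section{The Cost of Learning with Ideals}

\subsection{A Doubly Exponential Power}\label{Sec:MM}
Squaring $k$ times reaches the exponent $2^k$. To reach $2^{2^k}$, we use the counters of Mayr and Meyer~\cite{MM}. We include a proof of their property, since we need it for arbitrary initial counter values.

For each level $\rho=0,\dots,k$, take \emph{state letters} $s_\rho,f_\rho$ and variables $c_{\rho,i},b_{\rho,i}$, $1\le i\le4$. The relations of level $0$ are $s_0c_{0,i}\sim f_0c_{0,i}b_{0,i}^2$. Writing capitals for level $\rho$ and lower case for level $\rho-1$, the relations of level $\rho\ge1$ are
\begin{gather*}
S\sim sc_1,\qquad fc_1\sim sc_2,\qquad sc_2\sim sc_3,\qquad sc_3\sim fc_4,\qquad sc_4\sim F,\\
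fc_2b_1\sim fc_3b_4,\qquad fc_2C_ib_2\sim fc_2C_iB_ib_3\quad(1\le i\le4).
\end{gather*}
Let $\sim_\rho$ be the congruence on monomials generated by the relations of level at most $\rho$, and let $E_\rho=2^{2^\rho}$. A \emph{$\rho$-word} is $s_\rho c_{\rho,i}u$ or $f_\rho c_{\rho,i}u$, where $u$ is a monomial in $b_{\rho,1},\dots,b_{\rho,4}$.

\begin{Lem}\label{Lem:MM}
We have $s_\rho c_{\rho,i}u\sim_\rho f_\rho c_{\rho,i}b_{\rho,i}^{E_\rho}u$. These are the only equivalences under $\sim_\rho$ between a $\rho$-word and a different monomial containing $s_\rho$ or $f_\rho$.
\end{Lem}
\begin{proof}
This is clear for $\rho=0$. Let $\rho\ge1$ and $e=E_{\rho-1}$. By induction we have the moves $sc_l\sim fc_lb_l^e$. In the presence of $C_i$, we get
\[
S\sim sc_2b_1^e,\qquad sc_2b_1\sim fc_2b_1b_2^e\sim fc_2b_1b_3^eB_i^e\sim fc_3b_4b_3^eB_i^e\sim sc_2b_4B_i^e,\qquad sc_2b_4^e\sim F .
\]
Applying the middle chain $e$ times proves the first claim.

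Now consider a derivation which starts at a $\rho$-word containing $C_i$. Each of its monomials has exactly one state letter, and the factors $C_i$ and $B_l$, $l\ne i$, never change. Keep only the monomials whose state letter has level $\rho$ or $\rho-1$. Let $\nu_1,\dots,\nu_4,\nu$ be the exponents of $b_1,\dots,b_4,B_i$. We claim that, for a fixed integer $\nu_0$, each kept monomial appears in the following table.
\[
\begin{array}{l|l|l}
\text{remaining factor}&\text{counters}&\nu-\nu_0\\\hline
S,\ sc_1&\nu_1=\dots=\nu_4=0&0\\
fc_1,\ sc_2,\ sc_3,\ fc_4&\nu_1+\nu_4=e,\ \ \nu_2=\nu_3=0&e\nu_4\\
fc_2&\nu_1+\nu_4=\nu_2+\nu_3=e&e\nu_4+\nu_3\\
fc_3&\nu_1+\nu_4=\nu_2+\nu_3=e&e(\nu_4-1)+\nu_3\\
sc_4,\ F&\nu_1=\dots=\nu_4=0&e^2
\end{array}
\]
The first monomial does, for a suitable and possibly negative $\nu_0$. By induction, the next different kept monomial after one in the table is obtained by a relation of level $\rho$ or by a move $sc_l\sim fc_lb_l^e$. Each of these preserves the table in both directions; note that a move from $fc_l$ to $sc_l$ requires $\nu_l=e$. The first and last rows now give the second claim.
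\end{proof}

We turn the top counter into a scalar parameter $t$.

\begin{Lem}\label{Lem:family}
Let $k\ge2$, let $E=2^{2^k}$, and let $\omega$ be the positive root of $t^E-t-1$. There are a family of ideals $\mathfrak a_t$ and a monomial $\mu$, in $O(k)$ variables, such that:
\begin{description}
\item[(i)] $\mathfrak a_t$ is generated by the binomials of disjoint quadruples and by $O(k)$ forms $x-\kappa y$, with $x\ne y$ and $\kappa\in\{1,t,t+1\}$. The variable $y$ is never in a quadruple, and $\kappa=1$ if $x$ is.
\item[(ii)] $\mu\in\mathfrak a_t$ whenever $t^E-t-1\ne0$, but $\mu\notin\mathfrak a_\omega$.
\end{description}
\end{Lem}
\begin{proof}
Write $s,f,c,b$ for $s_k,f_k,c_{k,1},b_{k,1}$. Let $\mathfrak b_t$ be generated by the differences of the two sides of all relations, with $b$ replaced by $t$, and by $sc-(t+1)fc$. By Lemma~\ref{Lem:MM}, the relations imply $sc=t^Efc$. So $(t^E-t-1)fc\in\mathfrak b_t$, and for $t=\omega$ the last generator is redundant.

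To see that $fc\notin\mathfrak b_\omega$, define a linear functional $\Lambda$ on monomials $u$. Put $\Lambda(u)=\omega^{i-l}$ if $b^lu\sim_k fcb^i$ for some $i,l\ge0$, and $\Lambda(u)=0$ otherwise. This is well defined because, by Lemma~\ref{Lem:MM}, the monomials $fcb^i$ are pairwise inequivalent. It is constant on equivalence classes, and $\Lambda(bu)=\omega\Lambda(u)$. Hence $\Lambda$ vanishes on the ideal generated by the relations and $b-\omega$, while $\Lambda(fc)=1$.

All monomials in the generators have degree at most five. Introducing variables for their partial products turns the generators into $O(k)$ equations of the forms $x_1x_2=x_3$ and $x=\kappa y$. Add a homogenizing variable $x_0$. Replace each equation $x_1x_2=x_3$ by a new quadruple, its binomial, and the forms $a_1-x_1$, $a_2-x_2$, $a_3-x_3$, $a_4-x_0$. This defines a homogeneous ideal $\mathfrak a_t$ as in (i). Setting $x_0=1$ and eliminating the new variables gives back $\mathfrak b_t$, also when $t$ is an indeterminate. So (ii) holds for $\mu=x_0^efc$, with an exponent $e$ independent of $t$.
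\end{proof}

\subsection{The Lower Bound for Noise Consistency}

\begin{Thm}\label{Thm:main}
There is a constant $c>0$ such that for all large $n$ there are a graph $\calS\subseteq\R^n$ of a quadratic map, with ideal $\calI$, a degree $d_0$ and a number $\delta\in(0,1)$ with the following property. Let $J\subseteq R$ be an ideal with
\[
\dist(J_{\le d},\calI_{\le d})<\delta\qquad\text{for all }d\le d_0 .
\]
If $J_{\le2}$ has a basis with coefficients in an $M$-narrow field, then $M>2^{2^{cn}}$.
\end{Thm}
\begin{proof}
Take $E,\omega,\mathfrak a_t,\mu$ from Lemma~\ref{Lem:family}. We form an admissible design whose core consists of $p_1,p_2,p_3$ and the variables of $\mathfrak a_t$, with the same quadruples. We link or install each linear generator of $\mathfrak a_\omega$, and we increment $\omega$. Then $m+r\le C_0k$ for an absolute constant $C_0$. Given $n$, choose $k=\lfloor n/C_0\rfloor$, add idle variables until $m+r=n$, and let $\calS=\calS_Q$. It suffices to prove that $M\ge E$ for suitable $d_0,\delta$.

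Otherwise, there are ideals $J_j\to\calI$ such that $J_{j,\le2}$ has a basis over a finitely generated field $K_j\subseteq\R$ contained in an $(E-1)$-narrow field. Form the spaces $Q_j$. Lemma~\ref{Lem:sheet} with $u=1$ and Lemma~\ref{Lem:transfer} give
\begin{equation}\label{Eq:all}
(Q_j)_d\to(Q)_d\qquad\text{for every }d.
\end{equation}
In particular, section~\ref{Sec:rigid} applies to $Q'=Q_j$. It yields maps $\gamma_j\to\mathrm{id}$ and primed slopes $\omega_j\to\omega$ and $\omega_j+1$.

Let $T$ contain one switch for the span of each linear generator of $\mathfrak a_\omega$. By Lemmas~\ref{Lem:switch}(i) and~\ref{Lem:slopes},
\[
\gamma_j(z_T\cdot\mathfrak a_{\omega_j})\subseteq(Q_j).
\]
Suppose that $\omega_j^E-\omega_j-1\ne0$ infinitely often. Then $\gamma_j(z_T\mu)\in(Q_j)$ for these $j$, and~\eqref{Eq:all} gives $z_T\mu\in(Q)$. By~\eqref{Eq:colon}, $\mu$ lies in $(Q)+(B_\sigma:\sigma\in T)$. Setting all variables outside the core to zero gives $\mu\in\mathfrak a_\omega$, contrary to Lemma~\ref{Lem:family}. So $\omega_j$ is eventually a root of $t^E-t-1$, and hence eventually equal to $\omega$.

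Now $Q_j=\gamma_jQ$ by Lemma~\ref{Lem:slopes}(iv). The extension $K_j(\xi_j)$ of $K_j$ is purely transcendental. Lemmas~\ref{Lem:galois}, \ref{Lem:transfer}(i) and~\ref{Lem:cross} therefore give
\[
E=[K_j(\xi_j,\omega):K_j(\xi_j)]\le[K_j(\zeta_j,\omega):K_j(\zeta_j)]\cdot[K_j(\zeta_j):K_j(\xi_j)]\le n^82^n .
\]
This is false for large $n$.
\end{proof}

Consider an algorithm of width at most $2^{2^{cn}}$ which returns generators of its estimate $\widehat\calI$, or just a basis of $\widehat\calI_{\le2}$. If the noise has a density, Theorem~\ref{Thm:main} says that it almost surely errs by at least $\delta$ in some degree up to $d_0$. Neither $\delta$ nor $d_0$ depends on the sample size or the noise level. Knowing the Hilbert function of $\calS$ does not help, since rational constants are unrestricted. The same error occurs for any method which returns rational coefficients, such as floating point numbers, however they were computed.

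In particular, run IPCA on $\calS$ with degree two, a rational kernel parameter, and $N=\dim R_{\le2}/\calI_{\le2}$ samples, as~\cite[Theorem~4]{KKT} permits. It has width $N=O(n^2)$ and finds at most $N$ discriminative features. Their orthogonal complement lies in $\widehat\calI_{\le2}$ and has dimension at least $\dim\calI_{\le2}$. If the estimate converged, this complement would equal $\widehat\calI_{\le2}$. So IPCA is not noise consistent on $\calS$, for any choice of threshold.

\subsection{A Lower Bound in Degree Two}
One may try to weaken noise consistency, and only ask for a variety of the right dimension whose quadrics converge. For irreducible estimates, this still needs exponential width.

\begin{Thm}\label{Thm:proper}
There is a constant $c>0$ such that for all large $n$ there are a graph $\calS\subseteq\R^n$ of a quadratic map, with ideal $\calI$, and a number $\delta>0$ with the following property. Let $J\subseteq R$ be an ideal with $\dist(J_{\le2},\calI_{\le2})<\delta$. Assume that $\Van_\C(J)$ is irreducible, has dimension $\dim\calS$, and passes within $\delta$ of the point $0\in\calS$. If $J$ has generators with coefficients in an $M$-narrow field, then $M>2^{cn}$.
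\end{Thm}
\begin{proof}
Let $E=2^k$, and let $\omega$ be the positive root of $t^E-t-1$. Take the admissible design with core $p_1,p_2,p_3$ in which $\omega,\omega^2,\omega^4,\dots,\omega^{E/2}$ are squared and $\omega$ is incremented. Then $m+r=O(k)$. As before, we choose $k$ proportional to $n$, add idle variables, and put $\calS=\calS_Q$. We show that $M\ge E$ for small $\delta$.

Otherwise, take counterexamples $J_j$ for $\delta=1/j$, and let $K_j$ be generated by the coefficients of their generators. For large $j$, the variety $Y_j=\Van_\C(J_j)$ meets the polydisc, and there it lies in the connected complex manifold $\Gamma_j$ of the same dimension. By the identity theorem, $\Gamma_j\subseteq Y_j$. Lemma~\ref{Lem:transfer} with $d=2$ now gives~\eqref{Eq:hyp} for $Q'=Q_j$. The slopes $\omega^E$ and $\omega+1$ are the same number, so Lemma~\ref{Lem:slopes}(ii) gives $(\omega')^E=\omega'+1$. Eventually, therefore, $\omega'=\omega$ and $Q_j=\gamma_jQ$.

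The field $K_j(\zeta_j)$ has transcendence degree $m=\dim Y_j$ over $K_j$, so it is the function field of $Y_j$. Since $Y_j$ is defined over $K_j$ and irreducible over $\C$, this is a regular extension of $K_j$. Lemmas~\ref{Lem:galois} and~\ref{Lem:cross} give $E=[K_j(\zeta_j,\omega):K_j(\zeta_j)]\le n^8$, which is false for large $n$.
\end{proof}

\subsection{A Noise Consistent Algorithm}
We now show that Theorem~\ref{Thm:main} is sharp up to the constant $c$. Fix $d$, and put $a=\binom{n+d}{d}$. We use three known bounds.
\begin{description}
\item[(a)] An ideal of $R$ generated in degree at most $d$ has a Gröbner basis of degree at most $\beta=\lceil2(d^2/2+d)^{2^{n-1}}\rceil$, for any term order~\cite{Dube}.
\item[(b)] If $h$ lies in the ideal of $a$ polynomials of degree at most $d$, then it is a combination of them with coefficients of degree at most $\deg h+(ad)^{2^n}$~\cite{Hermann,MM}.
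\item[(c)] Let a semialgebraic set in $\R^v$ be given by polynomials of degree at most $\Delta$, where $\Delta\ge2$. One can decide whether it is empty, and otherwise compute a point of it, by arithmetic, comparisons, and extraction of roots of degree $\Delta^{O(v)}$~\cite[Chapter~13]{BPR}.
\end{description}
Put $d_*=n\beta+n$. Let $F$ be a tuple of $a$ polynomials of degree at most $d$, and let $-1\le e\le d_*$. We write $H_e(F)$ for the matrix whose rows are the coefficient vectors of the $X^\alpha f$, with $f\in F$ and $|\alpha|\le d_*+(ad)^{2^n}$, after deleting the columns of degree at most $e$.

\begin{algorithm}[ht]
\caption{Computes a noise consistent ideal. \textit{Input:} $N$ data points in $\R^n$, a degree $d$, a rational bound $\epsilon>0$ on the noise. \textit{Output:} a tuple $F$ of generators.}\label{Alg:exact}
\begin{algorithmic}[1]
\STATE Evaluate the monomials of degree at most $d$ on the data, and compute the SVD of the resulting $(N\times a)$-matrix.
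\STATE Let $\widehat\Pi$ be the orthogonal projector onto the complement of the right singular vectors with singular value at least $\sqrt\epsilon$. Put $\widehat F=(\widehat\Pi X^\alpha)_{|\alpha|\le d}$.
\STATE For $-1\le e\le d_*$, let $r_e$ be the number of singular values of $H_e(\widehat F)$ which are at least $\sqrt\epsilon$.
\STATE Using (c), return a tuple $F$ with $\|F-\widehat F\|^2\le\epsilon$ and $\rk H_e(F)=r_e$ for all $e$. If there is none, return $\widehat F$.
\end{algorithmic}
\end{algorithm}

\begin{Thm}\label{Thm:upper}
For fixed $d$, Algorithm~\ref{Alg:exact} has width $2^{2^{O(n)}}$. Let $\calS\subseteq\R^n$ be a manifold whose ideal $\calI$ is generated in degree at most $d$. Let $s_1,\dots,s_N\in\calS$ be such that every polynomial of degree at most $d$ vanishing on them lies in $\calI$. Run the algorithm on the points $s_i+\varepsilon_i$, where $\|\varepsilon_i\|\le\epsilon$. Then both $(F)$ and $\Id(\Van(F))$ converge to $\calI$ as $\epsilon\to0$.
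\end{Thm}
\begin{proof}
All $H_e$ have size $2^{2^{O(n)}}$, and their entries are linear in the $a^2$ coefficients of $F$. The rank conditions are conditions on minors, so (c) gives the bound on the width.

Let $\Pi$ be the orthogonal projector onto $\calI_{\le d}$, and let $F_0=(\Pi X^\alpha)_{|\alpha|\le d}$. This tuple generates $\calI$. The noise-free evaluation matrix has kernel $\calI_{\le d}$, so $\widehat F=F_0+O(\epsilon)$. For small $\epsilon$, it follows that $r_e=\rk H_e(F_0)$, and that $F_0$ satisfies the conditions in step~4. Hence the output $F$ tends to $F_0$ and has the same ranks.

Let $0\le e\le d_*$. By (b), the space $(F)_{\le e}$ is the kernel of the deletion map from the row span of $H_{-1}(F)$ onto that of $H_e(F)$. Both ranks are constant, so $(F)_{\le e}\to\calI_{\le e}$. By (a), the initial ideals of $(F)$ and $\calI$ for a degree compatible order are generated in degree at most $\beta$. By inclusion and exclusion, $\dim(F)_{\le e}$ and $\dim\calI_{\le e}$ are polynomials in $e$ of degree at most $n$ for $e\ge n\beta$. They agree up to $d_*$, and hence everywhere. For $e>d_*$, the space $(F)_{\le e}$ contains $R_{\le e-d_*}(F)_{\le d_*}$, and so contains polynomials converging to a basis of $\calI_{\le e}$. Therefore $(F)\to\calI$.

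Finally, let $s\in\calS$, with local equations $f_1,\dots,f_r$. Approximate them by elements of $(F)$. By the implicit function theorem, these have common real zeros tending to $s$. By Lemma~\ref{Lem:sheet}, those zeros lie in $\Van(F)$. So every limit of elements of $\Id(\Van(F))_{\le e}$ vanishes on $\calS$, and this space eventually has dimension at most $\dim\calI_{\le e}$. As it contains $(F)_{\le e}$, the two are eventually equal.
\end{proof}

For irreducible $\calS$, the condition on the samples holds for $\dim R_{\le d}/\calI_{\le d}$ generic points. The sample size proposed in~\cite{KKT} is thus sufficient for noise consistency; it is the matrices which have to grow.

\section{Discussion}

\subsection{Exact and Approximate Output}
The lower bounds do not come merely from $\calS$ having irrational coefficients. The estimate may differ from the truth, and for a hypersurface one can simply round the equation. In our examples, \emph{no} nearby ideal is defined over a narrow field. On the other hand, the results concern exact output as the noise tends to zero. We make no claim on the size of $\delta$, and none on the cost of approximating an exact ideal numerically. The use of approximately vanishing polynomials of a fixed degree as features is not affected.

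\subsection{Related Work}
Four lines of work are close to ours. {\bf Approximate vanishing ideals} are computed by the algorithms of~\cite{AVI,Sauer,VCA,WKP} and their kernel versions~\cite{KKT,KKT2}. For finite sets, the relation between approximate and exact border bases is discussed in~\cite{KPR}. The closest recent statistical result is that of González-Sanz, Mordant, Samperio and Sen~\cite{GMSS}. They estimate generators at the parametric rate under Gaussian noise of known covariance. They recover the set as the zero set of the estimated generators only under strong assumptions, and otherwise use a tube or prior structural knowledge. We know of no earlier lower bound on the cost of noise consistency. {\bf Galois theory} was applied to geometric optimization by Bajaj~\cite{Bajaj}, to algorithms with SVDs by Nistér, Hartley and Stewénius~\cite{NHS}, and to graph drawing in~\cite{BDEG}. Our model and Lemma~\ref{Lem:galois} follow these works. They exclude computing a prescribed exact solution, whereas we have to exclude every admissible output near the truth. {\bf Universality theorems} of Mnëv~\cite{Mnev}, Vakil~\cite{Vakil} and Erman~\cite{Erman} show that configuration spaces, Hilbert schemes and Hilbert function strata can be arbitrarily complicated. The use of von Staudt constructions is taken from this tradition. Those theorems are qualitative; the switches let us work with quadrics only, at a linear cost in variables. The link between the equations of a variety and the syzygies of its second fundamental form, which underlies Lemma~\ref{Lem:transfer}, is studied by Landsberg~\cite{Landsberg}. {\bf Doubly exponential examples} in commutative algebra go back to Mayr and Meyer~\cite{MM}, with versions for syzygies in~\cite{BS} and for quadrics in~\cite{Koh}. Those results bound the degrees of polynomials. In Theorem~\ref{Thm:main} the output consists of $O(n^2)$ quadrics, and what is large is the algebraic degree of their coefficients.

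\subsection{Conclusion and Outlook}
We have shown that, for manifolds whose ideal is generated by quadrics, the worst case width of exact noise consistent estimation is $2^{2^{\Theta(n)}}$. Guarantees for kernel methods with small matrices must therefore either restrict the manifolds or settle for output which is not an exact ideal. Our examples have dimension proportional to $n$, and it remains open how much width is needed for curves and surfaces.

\end{document}
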